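# Inference on a Distribution from Ranked Set Samples: Necessary and Sufficient Conditions for Functional Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent units, each having a known rank within its own random set of $k$ units from a distribution $P$ on an arbitrary sample space. The ranks refer to a continuously distributed real variable. The moment estimator and the pointwise likelihood estimator of its distribution function assign weights to the units and thus estimate $P$. Dümbgen and Zamanzade proved linear expansions and functional central limit theorems for these estimators, indexed by weighted half-lines. They assume fixed $k$, perfect ranking, and convergent rank proportions with positive limits for the ranks $1$ and $k$.

Under the same assumptions we treat any countable class of integrable functions with finite centered envelope. The functional central limit theorem holds if, and only if, the class is $P$-Donsker. The remainder of the linear expansion is at most of the order of the expected Glivenko–Cantelli error of the class. For classes with integrable envelope, the Glivenko–Cantelli property is also necessary for the expansion, except for the moment estimator in asymptotically balanced designs. We also give a necessary and sufficient condition for the limit theorem when the lowest or highest ranks are never measured.

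**Key words:** Donsker class; Glivenko–Cantelli class; influence function; linear expansion; nomination sampling; unbalanced samples.

## 1 Introduction

Ranked set sampling (McIntyre 1952) and judgement post-stratification (MacEachern et al. 2004) exploit that comparing units is often cheaper than measuring them. Once a unit has been selected, several variables are usually recorded. The targets of inference are then means, regression functionals or multivariate probabilities, and not only the distribution function of the ranking variable.

Let $P$ be a distribution on a measurable space $\mathcal X$, and let $X:\mathcal X\to\mathbb R$ have continuous distribution function $F$. Then $T:=F(X)$ is uniformly distributed, and we may assume $0<T<1$. Fix $k\ge2$. Given ranks $R_1,\dots,R_n\in\{1,\dots,k\}$, on which we condition throughout, we observe independent $\xi_i\sim P_{R_i}$, where
$$dP_r=\beta_r(T)\,dP .$$
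Here $\beta_r$ and $B_r$ denote the density and distribution function of $\mathrm{Beta}(r,k+1-r)$. We write $X_i:=X(\xi_i)$, $T_i:=T(\xi_i)$, $N_{nr}:=\#\{i:R_i=r\}$ and $\pi_{nr}:=N_{nr}/n$.

Three estimators of $F$ are relevant here. The stratified estimator of Stokes and Sager (1988) is linear and needs no expansion. The moment estimator $\widehat F_n^{\rm M}(x)$ of Chen (2001) is the solution $p$ of
$$\sum_rN_{nr}B_r(p)=\#\{i:X_i\le x\}.$$
The likelihood estimator $\widehat F_n^{\rm L}(x)$ maximizes the likelihood of the indicators $1_{[X_i\le x]}$. The likelihood approach goes back to Kvam and Samaniego (1994), and Huang (1997) analyzed the nonparametric maximum likelihood estimator in balanced designs.

Dümbgen and Zamanzade (2013, 2020) assume that $\pi_{nr}\to\pi_r$ with $\pi_1,\pi_k>0$. They show that $\sqrt n(\widehat F_n^{\rm Z}-F)$, ${\rm Z=M,L}$, is asymptotically linear and Gaussian in the supremum norm with weight $(F(1-F))^{-\delta}$, $0\le\delta<1/2$. By partial integration this covers certain functions of $X$ with locally bounded variation. It does not cover rougher functions, functions of further variables, or the mean under a second moment only.

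The present paper determines exactly for which classes of functions the limit theorem holds. Let $\Delta_i$ be the jump of $\widehat F_n^{\rm Z}$ at $X_i$, and put
$$\widehat P_n^{\rm Z}:=\sum_{i=1}^n\Delta_i\delta_{\xi_i},\qquad \mathbb W_n^{\rm Z}(f):=\sqrt n\,(\widehat P_n^{\rm Z}f-Pf).$$
The difficulty is that each $\Delta_i$ depends nonlinearly on the whole sample. For necessity, moreover, no moments of $\mathbb W_n^{\rm Z}$ are available at the outset.

The closest result of this type is due to Mason and Shorack (1992). They characterize asymptotic normality of a single L-statistic of i.i.d. data with regularly varying scores. Our transformation $\varphi_f$ below extends theirs. If only one rank is used and $f$ is one monotone function of $X$, our criterion is essentially their criterion for $\sqrt n$-norming. Single linear functions of concomitants were studied by Yang (1981). Han and Wellner (2021) prove Donsker theorems for Horvitz–Thompson and calibrated weights. The model for an equivalence with the Donsker property is the bootstrap theorem of Giné and Zinn (1990).

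Section 2 describes the weights and influence functions. Section 3 contains the main results, and Section 4 extends the remainder bound to imperfect rankings. Proofs are deferred to an appendix.

## 2 The estimators and their influence functions

**Designs.** We assume that for some $1\le a\le b\le k$,
$$\pi_{nr}\to\pi_r\ \text{ for all } r,\qquad \pi_a,\pi_b>0,\qquad N_{nr}=0\ \text{ for } r\notin[a,b].\tag{1}$$
The case $(a,b)=(1,k)$ is the setting of Dümbgen and Zamanzade, and it holds almost surely in judgement post-stratification. The case $a=b$ includes maxima nomination sampling and median ranked set sampling with odd $k$. From now on $r$ and $s$ range over $\{a,\dots,b\}$.

Let $h$ and $H$ be the density and distribution function of $\mathrm{Beta}(a,k+1-b)$, and put
$$\mu:=\min(H,1-H),\qquad dQ:=h(T)\,dP.$$
If $(a,b)=(1,k)$, then $h\equiv1$ and $Q=P$.

The letters $c,C$ denote positive constants depending only on $k$ and $(\pi_r)_r$, and $\asymp$ means equality up to such factors. We always take $n$ sufficiently large. On $(0,1)$,
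$$\begin{gathered}H(t)\asymp t^a,\quad 1-H(t)\asymp(1-t)^{k+1-b},\quad \mu(t)\asymp t(1-t)h(t),\\ |h'|\le Ch^2/\mu,\quad \beta_r\le Ch,\quad \sum_r\pi_{nr}\beta_r\asymp h.\end{gathered}\tag{2}$$

**The estimating equation.** Let
$$v_r^{\rm M}:=1,\qquad v_r^{\rm L}(p):=\frac{p(1-p)\beta_r(p)}{B_r(p)(1-B_r(p))}.$$
These are rational functions which are smooth and positive on $[0,1]$, with $v_r^{\rm L}(0)=r$ and $v_r^{\rm L}(1)=k+1-r$. We often drop the superscript ${\rm Z}\in\{{\rm M,L}\}$. For vectors write $|y|:=\sum_r|y_r|$. For $y\in\prod_r[0,\pi_{nr}]$ put
$$\Psi(p,y):=\sum_rv_r(p)\bigl(y_r-\pi_{nr}B_r(p)\bigr).$$

**Lemma 1.** *If $0<|y|<1$, then $\Psi(\cdot,y)$ has a unique zero $p=\Phi_n(y)$ in $(0,1)$, and $\Phi_n$ extends smoothly to a neighborhood of $y$. Moreover,*
$$H(p)\asymp|y|,\qquad 1-H(p)\asymp1-|y|,\qquad \partial_r\Phi_n(y)\asymp1/h(p).$$
*All partial derivatives of $\Phi_n$ of order $j\in\{1,2,3\}$ at $y$ are bounded by $C/(h(p)\mu(p)^{j-1})$. If $(a,b)=(1,k)$, they are bounded by $C$.*

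We extend $\Phi_n$ continuously by the values $0$ and $1$ at $|y|=0$ and $|y|=1$. Write $G_r:=\partial_r\Phi_n$ and $G_{rs}:=\partial_r\partial_s\Phi_n$. Further let
$$\Pi_r:=\pi_{nr}P_r,\qquad \widehat\Pi_r:=\frac1n\sum_{i:R_i=r}\delta_{\xi_i},$$
$$y_r(t):=\Pi_r(T\le t),\qquad \widehat y_r(t):=\widehat\Pi_r(T\le t),\qquad d:=\widehat y-y .$$
Then $\Phi_n(y(t))=t$, and almost surely $\widehat F_n=\widehat B_n\circ F$ with $\widehat B_n(t):=\Phi_n(\widehat y(t))$. Finally put
$$g_{nr}(t):=G_r(y(t))=\frac{v_r(t)}{\sum_s\pi_{ns}v_s(t)\beta_s(t)},\qquad e_s(t):=\sum_rG_{rs}(y(t))\,d_r(t),$$
and let $g_r:=\lim_ng_{nr}$. The ratios $\beta_r/h$ are polynomials, and $(\beta_a+\beta_b)/h>0$ on $[0,1]$. Hence the functions $\kappa_{nr}:=hg_{nr}$ and $1/\kappa_{nr}$ converge in $C^1[0,1]$.

**Influence functions.** For $f\in L^1(P)$ let $\bar f(t)$ be the conditional mean of $f$ under $P$, given $T=t$. With $\chi_t:=1_{[T\le t]}-1_{[1/2\le t]}$ and $g\in C^1(0,1)$ define
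$$\Lambda_gf:=g(T)f-\int_{1/2}^T\bar f(t)g'(t)\,dt=g(T)f+\int_0^1\bar f(t)g'(t)\chi_t\,dt .$$
This makes sense whenever $f$ is integrable on each set $\{\epsilon\le T\le1-\epsilon\}$. The operator $\Lambda_g$ maps constants to constants, and partial integration gives
$$\Lambda_g\Lambda_{\tilde g}=\Lambda_{g\tilde g},\qquad \Lambda_g1_{[T\le t]}=g(t)1_{[T\le t]}+\text{const}.\tag{3}$$
By (2) and Fubini's theorem, $\Lambda_{1/h}$ maps $L^1(P)$ into $L^1(Q)$, and $\Lambda_\kappa$ maps $L^1(Q)$ into itself for $\kappa\in C^1[0,1]$. We define
$$\varphi_f:=\Lambda_{1/h}f-Q\Lambda_{1/h}f,\qquad \mathbb V_n^{\rm Z}(f):=\sqrt n\sum_r(\widehat\Pi_r-\Pi_r)(\Lambda_{g_{nr}}f).$$
If $(a,b)=(1,k)$, then simply $\varphi_f=f-Pf$.

By (3), one may replace $\Lambda_{g_{nr}}f$ with $\Lambda_{\kappa_{nr}}\varphi_f$ in the definition of $\mathbb V_n$. Also $\mathbb V_n(1_{[T\le t]})=\sqrt n\sum_rg_{nr}(t)d_r(t)$, which is the linear process of Dümbgen and Zamanzade (2020). Since $g_{nr}'=\sum_sG_{rs}(y)\pi_{ns}\beta_s$, Fubini's theorem yields a second representation,
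$$\mathbb V_n(f)=\sqrt n\sum_s\Bigl[(\widehat\Pi_s-\Pi_s)\bigl(G_s(y(T))f\bigr)+\Pi_s\bigl(e_s(T)f\bigr)\Bigr].\tag{4}$$

## 3 Asymptotic considerations

A class $\mathcal F\subset L^1(P)$ is called *admissible* if it is countable and $\sup_{f\in\mathcal F}|f(\xi)-Pf|<\infty$ for each $\xi$. These conditions ensure that suprema are measurable and that $\mathbb W_n$ has bounded paths. We write $\|\cdot\|_{\mathcal F}$ or $\|\cdot\|$ for the supremum of the modulus over $\mathcal F$. Let
$$\omega_n(\mathcal F):=\mathbb E\|\mathbb P_n-P\|_{\mathcal F},$$
where $\mathbb P_n$ is the empirical distribution of an i.i.d. sample of size $n$ from $P$. The class is *Glivenko–Cantelli* if $\omega_n(\mathcal F)\to0$.

**Linear expansions and limit theorems.**

**Theorem 2** (Linear expansion). *Assume (1), let ${\rm Z=M,L}$, and let $\mathcal F$ be admissible.*

*(i) If $(\varphi_f)_{f\in\mathcal F}$ is $Q$-Donsker, then*
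$$\|\mathbb W_n^{\rm Z}-\mathbb V_n^{\rm Z}\|_{\mathcal F}\to_p0.\tag{5}$$

*(ii) If $\pi_1,\pi_k>0$, then for any sequence of admissible classes $\mathcal F_n$,*
$$\|\mathbb W_n^{\rm Z}-\mathbb V_n^{\rm Z}\|_{\mathcal F_n}=O_p\bigl(\omega_n(\mathcal F_n)\bigr).$$
*In particular, the remainder is $O_p(n^{-1/2})$ for a $P$-Donsker class.*

*(iii) Let $\pi_1,\pi_k>0$ and $P\|f-Pf\|_{\mathcal F}<\infty$. In case of ${\rm Z=M}$, suppose that not all $\pi_r$ equal $1/k$. Then (5) holds if, and only if, $\mathcal F$ is Glivenko–Cantelli.*

Some exception in (iii) is needed. In an exactly balanced design, $\widehat P_n^{\rm M}$ is the empirical distribution and the remainder vanishes.

**Theorem 3** (Asymptotic distribution). *Assume (1), let ${\rm Z=M,L}$, and let $\mathcal F$ be admissible. The following statements are equivalent:*

*(a) $\mathbb W_n^{\rm Z}$ converges in distribution in $\ell_\infty(\mathcal F)$ to a tight limit.*

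*(b) $(\varphi_f)_{f\in\mathcal F}$ is $Q$-Donsker.*

*In this case the limit is*
$$\mathbb V^{\rm Z}(f)=\sum_r\sqrt{\pi_r}\;\mathbb G_r(\Lambda_{g_r^{\rm Z}}f)$$
*with independent $P_r$-Brownian bridges $\mathbb G_r$. For a single $f\in L^1(P)$, $\mathbb W_n^{\rm Z}(f)=O_p(1)$ if, and only if, $\varphi_f\in L^2(Q)$.*

If $\pi_1,\pi_k>0$, condition (b) just says that $\mathcal F$ is $P$-Donsker. In general it depends on the design only through $a$ and $b$, and it is the same for both estimators.

**Corollary 4** (Tail behaviour). *Assume (1), let ${\rm Z=M,L}$, and let $q(t)=t^\delta(1-t)^{\delta'}$ with $\delta,\delta'\le1$. The process $\sqrt n(\widehat B_n^{\rm Z}(t)-t)/q(t)$ converges in distribution in $\ell_\infty((0,1))$ to a tight limit if, and only if,*
$$\delta<1-\frac a2\qquad\text{and}\qquad\delta'<1-\frac{k+1-b}2 .$$
*In this case the linear expansion holds in the same norm.*

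For $(a,b)=(1,k)$, the sufficiency part is the expansion and limit theorem of Dümbgen and Zamanzade.

**Example: the mean.** Let $f=X$ be integrable with median $x_0$. Partial integration gives
$$\varphi_X=\int_{x_0}^X\frac{dz}{h(F(z))}+\text{const}.$$
If $\pi_1,\pi_k>0$, the plug-in mean $\int x\,d\widehat F_n^{\rm Z}(x)$ is therefore $\sqrt n$-consistent exactly when $\mathrm{Var}(X)<\infty$, and then it is asymptotically normal.

Now let $F$ be standard Gaussian and $a\ge2$. As $X\to-\infty$ we have $|\varphi_X|\ge c/(|X|F(X)^{a-1})$. Since $\int_{-\infty}^{-1}z^{-2}\,dF(z)/F(z)=\infty$, we get $Q\varphi_X^2=\infty$. So for Gaussian populations and designs (1), the plug-in mean is $\sqrt n$-consistent if, and only if, $(a,b)=(1,k)$.

**Relative asymptotic efficiencies.** For half-lines, Dümbgen and Zamanzade showed that the likelihood estimator is never worse than the moment estimator. For other functions the ordering can be reversed. Let
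$$J^{\rm Z}:=\sum_r\pi_r\beta_r(g_r^{\rm Z})^2 .$$

**Theorem 5** (Relative asymptotic efficiencies). *Assume (1). For $t\in(0,1)$,*
$$\lim_{\epsilon\downarrow0}\epsilon^{-1}\,\mathrm{Var}\,\mathbb V^{\rm Z}(1_{[t<T\le t+\epsilon]})=J^{\rm Z}(t).$$
*If $\bar f\equiv0$ and $\varphi_f\in L^2(Q)$, then $\mathrm{Var}\,\mathbb V^{\rm Z}(f)=P(f^2J^{\rm Z}(T))$. Moreover, $J^{\rm M}\le J^{\rm L}$. If $a<b$, this inequality is strict for all but finitely many $t$.*

## 4 Imperfect rankings

If the units are ranked with errors, the stratum distributions still satisfy $\sum_{r=1}^kP_r=kP$, but they are otherwise unknown. We keep the map $\Phi_n$, and hence the estimators. We define $\Pi_r,y,d,e_s$ by means of the true $P_r$, and we take (4) as the definition of $\mathbb V_n^{\rm Z}$. It is still a sum of independent centered terms. The estimator now targets the probability measure
$$P_n^{\rm Z}f:=\sum_s\Pi_s\bigl(G_s(y(T))f\bigr),$$
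which equals $P$ under perfect ranking.

**Theorem 6** (Linear expansion under imperfect ranking). *Assume (1) with $\pi_1,\pi_k>0$, and let $P_1,\dots,P_k$ be arbitrary distributions with average $P$. For ${\rm Z=M,L}$ and admissible classes $\mathcal F_n$,*
$$\bigl\|\sqrt n(\widehat P_n^{\rm Z}-P_n^{\rm Z})-\mathbb V_n^{\rm Z}\bigr\|_{\mathcal F_n}=O_p\bigl(\omega_n(\mathcal F_n)\bigr).$$

## Conclusions and future research

If ranking is perfect and both extreme ranks have positive limiting proportions, the moment and likelihood estimators obey the functional central limit theorem over exactly the same admissible classes as the empirical distribution of a simple random sample. The transformation $f\mapsto\varphi_f$ describes what is lost when extreme ranks are omitted. We have not treated growing $k$, or designs in which ranks outside $[a,b]$ occur with positive but vanishing proportions.

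## A Proofs

### A.1 Proof of Lemma 1

For $0<|y|<1$ we have $\Psi(0,y)>0>\Psi(1,y)$, so a zero $p$ exists. At any zero,
$$\sum_rv_ry_r=\sum_rv_r\pi_{nr}B_r,\qquad \sum_rv_r(\pi_{nr}-y_r)=\sum_rv_r\pi_{nr}(1-B_r).$$
As $v_r\asymp1$, (2) gives $H(p)\asymp|y|$ and $1-H(p)\asymp1-|y|$. In particular, $|y_r-\pi_{nr}B_r(p)|\le C\mu(p)$.

We claim that the zero is unique and that $-\partial_p\Psi(p,y)\ge ch(p)$. For ${\rm Z=M}$ this follows from (2). For ${\rm Z=L}$ we have $\Psi=p(1-p)\ell'(p)$ with
$$\ell:=\sum_r\bigl[y_r\log B_r+(\pi_{nr}-y_r)\log(1-B_r)\bigr].$$
Now $B_r(p)/\beta_r(p)=p\,\theta_r(p)$, where
$$\theta_r(p):=\int_0^1u^{r-1}\Bigl(\frac{1-pu}{1-p}\Bigr)^{k-r}du$$
is nondecreasing, and $\theta_r\le2^k$ on $(0,1/2]$. Hence $-(\log B_r)''\ge1/(p^2\theta_r)>0$. Since $1-B_r(p)=B_{k+1-r}(1-p)$, the function $\ell$ is strictly concave, which gives uniqueness. If the zero satisfies $p\le1/2$, then
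$$-\partial_p\Psi=-p(1-p)\ell''\ge c|y|/p\ge ch(p).$$
The case $p>1/2$ is symmetric.

Put $\vartheta:=p(1-p)$. Since $|\beta_r^{(j-1)}(p)|\le Ch(p)\vartheta^{1-j}$, we have $|\partial_p^j\Psi|\le C\mu(p)\vartheta^{-j}$ for $1\le j\le3$. Moreover, $\Psi$ is affine in $y$ with smooth coefficients $v_r$. So the function
$$(\tilde p,\tilde y)\mapsto\Psi\bigl(p+\vartheta\tilde p,\;y+\mu(p)\tilde y\bigr)\big/\mu(p)$$
has, at the origin, derivatives up to order three bounded by $C$, and its $\tilde p$-derivative is at most $-c$.

By implicit differentiation, the derivatives of $\Phi_n$ of order $j\le3$ are bounded by $C\vartheta/\mu(p)^j\asymp1/(h(p)\mu(p)^{j-1})$. Also $G_r=v_r/(-\partial_p\Psi)\asymp1/h(p)$. If $h\equiv1$, the same argument applies without rescaling. ∎

### A.2 Auxiliary results

Let $\varepsilon_i$ be independent random signs, and let $u=(u_f)_f$ be a countable family in $L^1(Q)$. For i.i.d. $\zeta_i\sim P'$ put
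$$\mathcal R_m(u;P'):=\mathbb E\Bigl\|\sum_{i\le m}\varepsilon_iu(\zeta_i)\Bigr\|,\qquad \Gamma_n(u):=n^{-1/2}\mathcal R_n(u;Q).$$
The quantity $\mathcal R_m$ is nondecreasing and subadditive in $m$. We use freely the symmetrization, contraction, Khintchine and Lévy inequalities (Ledoux and Talagrand 1991). In particular, $\Gamma_n(wu)\le\sup|w|\,\Gamma_n(u)$ for a fixed function $w$. For a single function $u$, Khintchine's inequality, the law of large numbers and Fatou's lemma give
$$\Gamma_n(u)\le\|u\|_{L^2(Q)}\le C\liminf_m\Gamma_m(u).\tag{6}$$

We also need three facts from van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.6, Corollary 2.3.12, Proposition A.1.5). For a finite partition of $\mathcal F$, let $\mathcal F'$ denote the class of differences $f-f'$ with $f,f'$ in the same part.

* **(T)** Processes that are linear in $f$ converge in $\ell_\infty(\mathcal F)$ to a tight limit if, and only if, their marginals converge and for all $\lambda,\epsilon>0$ there is a finite partition with $\limsup_n\mathbb P(\|\cdot\|_{\mathcal F'}>\lambda)<\epsilon$.
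* **(D)** $(\varphi_f)_{f\in\mathcal F}$ is $Q$-Donsker if, and only if, each $\varphi_f\in L^2(Q)$ and for each $\epsilon>0$ there is a finite partition with $\limsup_n\Gamma_n((\varphi_f)_{f\in\mathcal F'})\le\epsilon$.
* **(HJ)** (Hoffmann-Jørgensen) There are universal constants $\epsilon_*,C>0$ with the following property. For independent centered processes $Y_i$, the bound $\mathbb P(\|\sum_iY_i\|>x)\le\epsilon_*$ implies $\mathbb E\|\sum_iY_i\|\le C(x+\mathbb E\max_i\|Y_i\|)$.

Next we compare sampling distributions. Suppose that $u$ vanishes outside a set $A$, and that $P'(\cdot\cap A)\le LP''$ for some $L\ge1$. Then
$$\mathcal R_m(u;P')\le L\,\mathcal R_m(u;P'').\tag{7}$$
To see this, draw $\zeta_i\sim P''$ and retain it with probability $L^{-1}\{dP'(\cdot\cap A)/dP''\}(\zeta_i)$. By contraction, this thinning does not increase the expected norm. The thinned sum is distributed as a sum under $P'$ whose terms are retained independently with probability $1/L$. Now (7) follows from Jensen's inequality.

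For any $\sigma\subset\{1,\dots,n\}$ and $\alpha>0$,
$$\mathbb E\sup_{t:\mu(t)\le\alpha}\Bigl|\sum_{i\in\sigma}\bigl(1_{[T_i\le t]}-\mathbb P(T_i\le t)\bigr)\Bigr|^2\le Cn\alpha.\tag{8}$$
Indeed, use $1_{[T_i>t]}$ in the right tail and symmetrize. Given the data, each tail is a simple random walk with at most $\#\{i:\mu(T_i)\le\alpha\}$ steps, and Lévy's inequality applies.

Finally, for $j\ge1$ let
$$A_j:=\{t:2^{-j-1}<\mu(t)\le2^{-j}\},\qquad \nu_j:=n2^{-j}.$$
Then $Q(T\in A_j)=2^{-j}$. Since $t(1-t)\le C\mu(t)^{1/k}$, (2) gives
$$1/h\le C2^{j-j/k}\quad\text{on }A_j.\tag{9}$$

**Lemma 7.**

*(a) For any $\sigma\subset\{1,\dots,n\}$, $\ \mathbb E\|\sum_{i\in\sigma}\varepsilon_iu(\xi_i)\|\le C\sqrt n\,\Gamma_n(u)$.*

*(b) If $u$ vanishes outside a set $A$ with $Q(A)\le\alpha$, then*
$$n\bigl\|Q|u|\bigr\|+\mathbb E\Bigl\|\sum_i|u(\xi_i)|\Bigr\|\le C\sqrt{n(1+n\alpha)}\;\Gamma_n(u).$$

*(c) If $u$ vanishes outside $\{\mu(T)\le\alpha\}$, then*
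$$\mathbb E\bigl\|(\widehat\Pi_s-\Pi_s)(d_r(T)u)\bigr\|\le Cn^{-3/2}\sqrt{1+n\alpha}\;\Gamma_n(u).$$

*(d) For $\kappa\in C^1[0,1]$, $\ \Gamma_n(\Lambda_\kappa u)\le C\|\kappa\|_{C^1}\Gamma_n(u)$. The operator $\Lambda_\kappa$ on $L^2(Q)$ has norm at most $C\|\kappa\|_{C^1}$.*

**Proof.** Part (a) follows from (7) and $P_r\le CQ$, applied to each stratum.

(b) Let $N$ be the number of points in $A$ among $n$ i.i.d. draws from $Q$, and let $\nu:=nQ(A)$. For each $f$, the Khintchine and Cauchy–Schwarz inequalities give
$$\sqrt n\,\Gamma_n(u)\ge c\,\mathbb E\sqrt N\cdot Q|u_f|/Q(A).$$
By Hölder's inequality, $\mathbb E\sqrt N\ge(\mathbb EN)^{3/2}(\mathbb EN^2)^{-1/2}\ge\nu/\sqrt{1+\nu}$. This bounds the first term. By symmetrization and contraction, the second term is at most $Cn\|Q|u|\|+4\mathbb E\|\sum_i\varepsilon_iu(\xi_i)\|$.

(c) The process equals $n^{-2}\sum_{i,l}U_{il}$, summed over $R_i=s$ and $R_l=r$, where
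$$U_{il}:=(\delta_{\xi_i}-P_s)\Bigl[\bigl(1_{[T_l\le t]}-P_r(T\le t)\bigr)\big|_{t=T}\,u\Bigr].$$
The diagonal is handled by (b), because $|U_{ii}|\le|u(\xi_i)|+P_s|u|$.

For the other terms we use the standard decoupling by a random split (see de la Peña and Giné 1999). The sum over $i\ne l$ is four times the average of $\sum_{i\in\sigma,\,l\notin\sigma}U_{il}$ over all subsets $\sigma$. Given $(\xi_l)_{l\notin\sigma}$, the latter sum equals
$$\sum_{i\in\sigma:R_i=s}(\delta_{\xi_i}-P_s)\bigl(w(T)u\bigr),$$
where $w$ is a sum of the type in (8). By symmetrization, contraction, (a) and (8), its expected norm is at most $C\sqrt{n\alpha}\,\sqrt n\,\Gamma_n(u)$.

(d) The term $\kappa(T)u$ is handled by contraction. For i.i.d. $\zeta_i\sim Q$, the random walk argument for (8) gives
$$\mathbb E\sup_{t\in A_j}\Bigl|\sum_{i\le n}\varepsilon_i\chi_t(\zeta_i)\Bigr|\le C\min(\nu_j,\sqrt{\nu_j}).$$
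By (9) and (b),
$$\Bigl\|\int_{A_j}|\bar u|\,dt\Bigr\|\le C2^{j-j/k}\sqrt{(1+\nu_j)/n}\;\Gamma_n(u).$$
So the integral over $A_j$ contributes at most $C2^{-j/k}\sup|\kappa'|\,\Gamma_n(u)$ to $\Gamma_n(\Lambda_\kappa u)$. These bounds are summable in $j$. The statement about $L^2(Q)$ follows from (6). ∎

From now on $\varphi:=(\varphi_f)_{f\in\mathcal F}$.

**Lemma 8.** *For any admissible class, $\mathbb E\|\mathbb V_n\|\asymp\Gamma_n(\varphi)$ in $[0,\infty]$.*

**Proof.** The upper bound for $V:=\mathbb E\|\mathbb V_n\|$ follows from symmetrization and Lemma 7(a,d).

For the lower bound let $\kappa:=\kappa_{na}$ and $\psi:=\Lambda_\kappa\varphi-P_a\Lambda_\kappa\varphi$. By Jensen's inequality and desymmetrization, $\mathcal R_{N_{na}}(\psi;P_a)\le2\sqrt n\,V$. Since $N_{na}\ge cn$ and $h\le C\beta_a$ on $(0,3/4]$, (7) gives $\Gamma_n(\psi1_{[T\le3/4]})\le CV$.

By (3), on $\{T\le3/4\}$ we have $\Lambda_{1/\kappa}(\psi1_{[T\le3/4]})=\varphi-m$ with constants $m=(m_f)_f$. Hence Lemma 7(d) yields
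$$\Gamma_n\bigl((\varphi-m)1_{[T\le3/4]}\bigr)\le CV.$$
Likewise, stratum $b$ gives constants $m'$ with $\Gamma_n((\varphi-m')1_{[T\ge1/4]})\le CV$.

Lemma 7(b) with $\alpha=1$ says that $\|Q|u|\|\le C\Gamma_n(u)$. Applied on $\{1/4\le T\le3/4\}$, it shows that $\|m-m'\|\le CV$. Thus $\Gamma_n(\varphi-m)\le CV$. Applied once more, it gives $\|m\|=\|Q(\varphi-m)\|\le CV$, so $\Gamma_n(\varphi)\le CV$. ∎

### A.3 The remainder

Let $\mathbb D_n:=\mathbb W_n-\mathbb V_n$ and
$$\rho_i:=n\Delta_i-G_{R_i}(y(T_i))-e_{R_i}(T_i).$$
Since $\sum_s\pi_{ns}\beta_sg_{ns}=1$, formula (4) gives
$$\mathbb D_n(f)=\sqrt n\sum_s(\widehat\Pi_s-\Pi_s)\bigl(e_s(T)f\bigr)+n^{-1/2}\sum_i\rho_if(\xi_i).\tag{10}$$
Note that $\mathbb D_n(1)=0$. Also, $n\Delta_i$ is the average of $G_{R_i}$ over the segment from $\widehat y(T_i-)$ to $\widehat y(T_i)$, which has length $1/n$.

**Proof of Theorems 2(ii) and 6.** Here $Q=P$. In the setting of Theorem 6, formula (10) holds with $P_n^{\rm Z}$ as the centering. We still have $\mathbb D_n(1)=0$, because $P_n^{\rm Z}1=\int d\Phi_n(y(t))=1$, and $\mathbb V_n(1)=0$ by partial integration. Furthermore, (8) and Lemma 7(a–c) used only that $P_r\le CQ$. So both theorems can be treated together, and we may assume $Pf=0$.

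By Lemma 1, the $G_{rs}$ are bounded. Taylor's formula and (8) give
$$\max_i|\rho_i|\le C\bigl(n^{-1}+\sup_t|d(t)|^2\bigr)=O_p(n^{-1}).\tag{11}$$
By Lemma 7(b,c) with $\alpha=1$, both terms in (10) have norm $O_p(n^{-1/2}\Gamma_n(\mathcal F_n))$. Finally, $n^{-1/2}\Gamma_n(\mathcal F_n)\le2\omega_n(\mathcal F_n)$ by desymmetrization. ∎

**A regular event.** For general $(a,b)$ we need to localize. Let $T_{(1)}<\dots<T_{(n)}$ be the ordered $T_i$, and let $D_j:=\sup_{A_j}|d|/\mu$. For $K\ge2$ let $E_K$ be the event that
$$H(T_{(i)}),\ 1-H(T_{(n+1-i)})\in\Bigl[\frac i{Kn},\frac{Ki}n\Bigr]\quad\text{for all }i,$$
and that $D_j^2\le K\nu_j^{-3/4}$ whenever $\nu_j\ge1$. Then
$$\mathbb P(E_K^c)\to0\quad\text{as }K\to\infty,\text{ uniformly in large }n.\tag{12}$$
Indeed, $\#\{l:T_l\le t\}$ is a sum of independent indicators with mean $\asymp nH(t)$. Chernoff's bounds show that the $i$-th condition in the left tail fails with probability at most $(C/K)^i+e^{i-cKi}$. The right tail is symmetric. By (8), $\mathbb ED_j^2\le C/\nu_j$, so the conditions on the $D_j$ fail with total probability at most $C/K$.

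Let $r_n(t):=n^{-1/2}\mathbb D_n(1_{[T\le t]})=\widehat B_n(t)-t-\sum_rg_{nr}(t)d_r(t)$. On $E_K$ the following bounds hold, with constants depending also on $K$:
$$|d|\le C_K\mu,\qquad D_j^2\le C_K\nu_j^{-3/4}\ \ (j\ge1),\qquad |r_n|\le C_K\frac{|d|^2}{h\mu},\tag{13}$$
$$n\Delta_i\asymp_K\frac1{h(T_i)},\qquad h(T_i)|\rho_i|\le C_K\Bigl(\frac1{n\mu}+\frac{|d|^2}{\mu^2}\Bigr)(T_i).\tag{14}$$

To verify them, note first that $|\widehat y|\le KH$ and $1-|\widehat y|\le K(1-H)$ on $E_K$. This gives the first two bounds in (13).

For $1\le i<n$ and $t\in[T_{(i)},T_{(i+1)}]$ we have $H(t)\asymp_Ki/n$ and $1-H(t)\asymp_K1-i/n$. Consider any convex combination $z$ of $y(t)$ and those of the points $\widehat y(t-),\widehat y(t)$ whose coordinate sum lies in $(0,1)$. By Lemma 1 and (2),
$$h(\Phi_n(z))\asymp_Kh(t),\qquad \mu(\Phi_n(z))\asymp_K\mu(t).$$
Lemma 1 and Taylor's formula now give the bound for $r_n$ on $[T_{(1)},T_{(n)})$, and they give (14) for all but the two extreme observations.

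For $t<T_{(1)}$ we have $|d(t)|\asymp H(t)\ge\mu(t)$ and $t\le CH(t)/h(t)$. Hence $|r_n|\le C|d|/h\le C|d|^2/(h\mu)$.

For the smallest observation, Lemma 1 gives $H(\Delta_i)\asymp1/n\asymp_KH(T_i)$, and $1-T_i\asymp_K1$. Hence $\Delta_i\asymp_KT_i\asymp_K1/(nh(T_i))$. All three terms of $\rho_i$ are thus bounded by $C_K/h(T_i)$, while $n\mu(T_i)\le K$. This proves (14) for that observation. The right end is symmetric.

**Proposition 9.** *For any admissible class, $K\ge2$ and $\alpha\ge1/n$,*
$$\mathbb E\bigl(\|\mathbb D_n\|1_{E_K}\bigr)\le C_K\Bigl[(n\alpha)^{-1/4}\,\Gamma_n(\varphi)+\Gamma_n\bigl(\varphi1_{[\mu(T)\le\alpha]}\bigr)\Bigr].$$

**Proof.** By (3), $f=\Lambda_h\varphi_f+\text{const}$. For fixed data, (10) shows that $\mathbb D_n$ is a finite combination of point masses plus a signed measure with bounded $P$-density. Also $\int|\bar\varphi_fh'|\,P|\chi_t|\,dt\le CQ|\varphi_f|<\infty$. So Fubini's theorem gives
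$$\mathbb D_n(f)=\mathbb L(\varphi_f),\qquad \mathbb L(u):=\mathbb D_n(h(T)u)+\sqrt n\int_0^1r_n\bar uh'\,dt .$$
On $E_K$ we have $|r_nh'|\le C_K(|d|/\mu)^2h$, by (2) and (13).

Let $\nu_j\ge1/K$ and $u_j:=\varphi1_{A_j}(T)$. By (10), $\mathbb L(u_j)$ consists of three terms.

1. Since $|hG_{rs}(y)|\le C2^j$ on $A_j$, Lemma 7(c) bounds the expected norm of the term involving the $e_s$ by $C\nu_j^{-1}\sqrt{1+\nu_j}\,\Gamma_n(u_j)$.
2. On $E_K$, the term involving the $\rho_i$ is at most $C_K\nu_j^{-3/4}n^{-1/2}\sum_i|u_j(\xi_i)|$ in modulus, by (13) and (14).
3. On $E_K$, the integral term is at most $C_K\nu_j^{-3/4}\sqrt n\,Q|u_j|$ in modulus.

Together with Lemma 7(b), these bounds yield
$$\mathbb E\bigl(\|\mathbb L(u_j)\|1_{E_K}\bigr)\le C_K\nu_j^{-1/4}\,\Gamma_n(u_j).$$

The remaining part $u_*$ of $\varphi$ vanishes outside $\{\mu(T)<1/(Kn)\}$. On $E_K$ this set contains no observation, and $|he_s|\le C_K$. Hence, on $E_K$,
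$$\|\mathbb L(u_*)\|\le C_K\sqrt n\,\bigl\|Q|u_*|\bigr\|\le C_K\Gamma_n(u_*)$$
by Lemma 7(b).

If $2^{-j}>\alpha$, we bound $\Gamma_n(u_j)$ by $\Gamma_n(\varphi)$. For the other $u_j$ and for $u_*$ we use the bound $\Gamma_n(\varphi1_{[\mu(T)\le\alpha]})$. Summing the two geometric series finishes the proof. ∎

**Proof of Theorem 2(i) and of sufficiency in Theorem 3.** By (D) and (6), $\limsup_n\Gamma_n(\varphi)<\infty$. Given $\epsilon>0$, take a partition as in (D) with representatives $f_l$. Then
$$\limsup_n\Gamma_n\bigl(\varphi1_{[\mu(T)\le\alpha]}\bigr)\le\epsilon+\sum_l\bigl\|\varphi_{f_l}1_{[\mu(T)\le\alpha]}\bigr\|_{L^2(Q)},$$
and the sum tends to $0$ as $\alpha\downarrow0$. Proposition 9 and (12) yield (5).

By Lemma 7(d), $\Lambda_{\kappa_{nr}}\varphi_f\to\Lambda_{hg_r}\varphi_f$ in $L^2(Q)$, and hence in $L^2(P_r)$. The central limit theorem within each stratum shows that the marginals of $\mathbb V_n$ converge to those of $\mathbb V^{\rm Z}$. Strata with $\pi_r=0$ contribute terms with vanishing variance. The partition condition in (T) follows from (D) and Lemma 8, applied to $\mathcal F'$. So $\mathbb V_n$ converges to $\mathbb V^{\rm Z}$, and by (5) so does $\mathbb W_n$. ∎

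### A.4 Necessity

**Proposition 10.** *There are constants $\epsilon_0,C>0$, depending only on $k$ and $(\pi_r)_r$, with the following property. If $\mathcal F$ is admissible, $\lambda>0$ and $\limsup_n\mathbb P(\|\mathbb W_n\|>\lambda)<\epsilon_0$, then $\limsup_n\Gamma_n(\varphi)\le C\lambda$.*

**Proof.** We may assume $Pf=0$, and we regard $\mathbf f(\xi):=(f(\xi))_f$ as an element of $\ell_\infty(\mathcal F)$. The first two steps give a tail bound for $\|\varphi\|$. The third step absorbs the remainder into the linear term.

*Step 1: Resampling without changing the weights.* The *cells of level $j$* are the $2^j$ consecutive intervals of $H$-measure $2^{-j}$. For such a cell $I$ let $Q_I:=Q(\cdot\mid T\in I)$ and $h_I:=\sup_Ih$. Put $r(I):=a$ if $H\le1/2$ on $I$, and $r(I):=b$ otherwise. Then $\beta_{r(I)}\asymp h$ on $I$.

Take $n=2^j$ with $j$ large. Call a cell $I$ of level $j$ *single* if it contains exactly one $T_i$, and $R_i=r(I)$ for this observation. Then
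$$\mathbb P(I\text{ is single})\ge N_{n,r(I)}\,(c/n)(1-C/n)^n\ge c_1>0.$$

Condition on the cell of every observation and on the values of all observations outside single cells. This determines the order of the $T_i$, and hence all weights. The observations $\xi_I$ in the single cells are conditionally independent with laws $P_{r(I)}(\cdot\mid T\in I)$. Replace them with conditionally independent copies $\xi_I'$. This produces a process $\mathbb W_n'$ with the same law as $\mathbb W_n$, and
$$\mathbb W_n-\mathbb W_n'=\sqrt n\sum_{I\text{ single}}\Delta_I\bigl(\mathbf f(\xi_I)-\mathbf f(\xi_I')\bigr),$$
where $\Delta_I$ is the weight of $\xi_I$. The summands are conditionally independent and symmetric. By Lévy's inequality, the probability that one of them has norm greater than $2\lambda$ is at most $4\epsilon_0$.

On $E_K$ we have $n\Delta_I\ge c_K/h_I$, by (14). With $\tau_I:=2\lambda2^{j/2}h_I/c_K$ we obtain
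$$\mathbb P\bigl(\|\mathbf f(\xi_I)-\mathbf f(\xi_I')\|>\tau_I\text{ for some single }I\bigr)\le4\epsilon_0+\mathbb P(E_K^c).\tag{15}$$

Let $p_I'$ be the probability that $\|\mathbf f(\zeta)-\mathbf f(\zeta')\|>\tau_I$ for independent $\zeta,\zeta'\sim P_{r(I)}(\cdot\mid T\in I)$. Define $p_I$ in the same way with $Q_I$, so that $p_I\le Cp_I'$. Let $S$ and $S_1$ be the sums of the $p_I'$ over all cells of level $j$ and over the single ones, respectively. If $S>0$, concavity shows that the left side of (15) is at least
$$\mathbb E(1-e^{-S_1})\ge(1-e^{-S})\,\mathbb ES_1/S\ge c_1(1-e^{-S}).$$
By (12) we can therefore fix $K$ and $\epsilon_0$, independently of $\mathcal F$ and $\lambda$, such that for some $j_0\ge2$,
$$\sum_{I\text{ of level }j}p_I\le\frac14\qquad\text{for all }j\ge j_0.\tag{16}$$
We also require that $\epsilon_0$ and $\mathbb P(E_K^c)$ be at most $\epsilon_*/3$.

*Step 2: A weak second moment.* We show that
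$$\limsup_{x\to\infty}x^2\,Q(\|\varphi\|>x)\le C\lambda^2.\tag{17}$$
By Fubini's theorem, each cell $I$ of level at least $j_0$ has a center $m_I\in\ell_\infty(\mathcal F)$ with $Q_I(\|\mathbf f-m_I\|>\tau_I)\le p_I$. Let $I'$ be one of the two halves of $I$. The exceptional sets for $I$ and $I'$ have total $Q_{I'}$-probability at most $2p_I+p_{I'}<1$. Hence
$$\|m_I-m_{I'}\|\le\tau_I+\tau_{I'}\le3\tau_I.\tag{18}$$

Call the first and last cell of each level *outer*. Let $\mathcal I$ consist of the non-outer cells of level $j_0$ and, for each $j>j_0$, the two cells of level $j$ adjacent to the outer ones. Then $\mathcal I$ is a partition of $(0,1)$. On a cell $I\in\mathcal I$ of level $j$, (2) gives $h\asymp h_I$ and $|h'|/h^2\le C2^j$. Put
$$m(t):=m_I\ \text{ for }t\in I\in\mathcal I,\qquad \mathbf f^\circ:=\mathbf f-m(T),\qquad Y:=\|\mathbf f^\circ\|/h(T).$$

Let $I\in\mathcal I$ have level $j$, and let $i\ge j$. Summing (18) along the chain from $I$ to its subcells of level $i$ gives
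$$Q\bigl(T\in I,\ Y>C_1\lambda2^{i/2}\bigr)\le2^{-i}\sum_{I'\subset I\text{ of level }i}p_{I'}$$
with a constant $C_1$. The cells of $\mathcal I$ of level greater than $i$ have total measure $2\cdot2^{-i}$. So (16) implies
$$Q\bigl(Y>C_1\lambda2^{i/2}\bigr)\le3\cdot2^{-i}\quad(i\ge j_0),\qquad Q_IY\le C\lambda2^{j/2}.\tag{19}$$

We now bound $\Lambda_{1/h}\mathbf f=\Lambda_{1/h}\mathbf f^\circ+\Lambda_{1/h}m(T)$. A cell $I\in\mathcal I$ of level $j$ contributes to the integral in $\Lambda_{1/h}\mathbf f^\circ$ a term of norm at most
$$C2^jP\bigl(\|\mathbf f^\circ\|1_I(T)\bigr)=C\,Q_IY\le C\lambda2^{j/2}.$$
By (3), $\Lambda_{1/h}m(T)$ is a step function of $T$. Its jump at the common endpoint $t$ of neighbors $I,I'\in\mathcal I$ has norm $\|m_I-m_{I'}\|/h(t)$. Suppose their levels are $j>j_0$ and $j+1$. Then both lie in an outer cell $O$ of level $j-1$, and $h_O\le Ch(t)$. By (18), the jump has norm at most $C\lambda2^{j/2}$. The other jumps are finite in number and have finite norms.

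Summing geometric series, we get
$$\|\Lambda_{1/h}\mathbf f\|\le Y+C_0+C\lambda2^{j/2}$$
on the cells of $\mathcal I$ of level $j$, where $C_0<\infty$ may depend on $\mathcal F$ and $\lambda$. Together with (19) this proves (17) for $\Lambda_{1/h}\mathbf f$ in place of $\varphi$. In particular its norm is $Q$-integrable. Centering thus changes the norm by at most a finite constant, and (17) follows.

*Step 3: Absorbing the remainder.* By (17), $\Gamma_n(\varphi)<\infty$ for each $n$. Integrating the tail bound gives, for large $n$ and all sets $A$ of sufficiently small measure,
$$\mathbb E\max_i\|\varphi(\xi_i)\|\le C\lambda\sqrt n,\qquad Q(\|\varphi\|1_A)\le C\lambda\sqrt{Q(A)}.\tag{20}$$
In particular, for fixed $L\ge1$ and large $n$,
$$\Gamma_n\bigl(\varphi1_{[\mu(T)\le L/n]}\bigr)\le\sqrt n\,Q\bigl(\|\varphi\|1_{[\mu(T)\le L/n]}\bigr)\le C\lambda\sqrt L.$$

Next, $\|\Lambda_{\kappa_{nr}}\varphi\|\le C(\|\varphi\|+w)$, where $w:=\int_0^1\overline{\|\varphi\|}(t)\,|\chi_t|\,dt$. Minkowski's inequality, (9) and (20) give
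$$\|w\|_{L^2(Q)}\le C\sum_j2^{-j/2}\,2^{j-j/k}\,Q\bigl(\|\varphi\|1_{A_j}(T)\bigr)<\infty.$$
So $\mathbb E\max_iw(\xi_i)=o(\sqrt n)$. Consequently, for large $n$, the maximal norm of the $n$ independent centered summands of $\mathbb V_n$ has expectation at most $C\lambda$.

Apply Proposition 9 with $\alpha=L/n$ and Markov's inequality. For large $n$, with probability at least $1-\epsilon_*$,
$$\|\mathbb V_n\|\le\|\mathbb W_n\|+\|\mathbb D_n\|\le\lambda+C\bigl(L^{-1/4}\Gamma_n(\varphi)+\lambda\sqrt L\bigr).$$
Now (HJ) and Lemma 8 yield
$$\Gamma_n(\varphi)\le C_2\bigl(L^{-1/4}\Gamma_n(\varphi)+\lambda\sqrt L\bigr),$$
where $C_2\ge1$ does not depend on $L$, $\lambda$ or $\mathcal F$. The choice $L=(2C_2)^4$ finishes the proof. ∎

**Proof of necessity in Theorem 3.** If $\mathbb W_n(f)=O_p(1)$, then Proposition 10 applies to $\{f\}$, and (6) gives $\varphi_f\in L^2(Q)$.

Now assume (a), so that this holds for every $f\in\mathcal F$. For each $\lambda>0$, (T) provides a finite partition with $\limsup_n\mathbb P(\|\mathbb W_n\|_{\mathcal F'}>\lambda)<\epsilon_0$. The class $\mathcal F'$ is admissible, so Proposition 10 gives $\limsup_n\Gamma_n((\varphi_f)_{f\in\mathcal F'})\le C\lambda$. By (D), statement (b) follows. ∎

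**Proof of Theorem 2(iii).** Sufficiency follows from (ii). For necessity assume $Pf=0$ and $\omega_n(\mathcal F)\not\to0$. For Borel sets $A\subset(0,1)$, the limit
$$\gamma(A):=\lim_nn^{-1}\mathcal R_n\bigl(\mathbf f1_A(T);P\bigr)$$
exists by subadditivity in $n$. It is monotone and subadditive in $A$, and $\gamma(A)\le P(\|\mathbf f\|1_A(T))$. By symmetrization, $\gamma((0,1))>0$.

There is an $s\in\{1,k\}$ such that the rational function $g_s$ is not constant. For ${\rm Z=M}$ this holds because the $\beta_r$ are linearly independent with constant sum. For ${\rm Z=L}$ it holds because $g_1/g_k$ has the boundary values $1/k$ and $k$.

Remove small neighborhoods of $0$, $1$ and the finitely many zeros of $g_s'$. What remains is a compact set with positive $\gamma$. By compactness there is a point $t_0\in(0,1)$ such that $g_s'(t_0)\ne0$ and $\gamma(I)>0$ for every neighborhood $I$ of $t_0$.

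Implicit differentiation shows that $G_{rs}(y(t))$ is jointly continuous in $t\in[0,1]$ and $(\pi_{nr})_r$. So it converges uniformly to a continuous function $G^\infty_{rs}(t)$. By Donsker's theorem, $(\sqrt n\,e_r)_r$ converges in distribution, in the supremum norm, to a continuous centered Gaussian process. At $t_0$ its component $s$ has variance
$$\sum_r\pi_rG^\infty_{rs}(t_0)^2B_r(t_0)(1-B_r(t_0)).$$
This is positive, because $\sum_r\pi_rG_{rs}^\infty(t_0)\beta_r(t_0)=g_s'(t_0)\ne0$. Hence the support of the limit contains a continuous function $w=(w_r)_r$ with $w_s(t_0)\ne0$. Put
$$U_n(w):=\Bigl\|\sum_r(\widehat\Pi_r-\Pi_r)\bigl(w_r(T)\mathbf f\bigr)\Bigr\|.$$

Choose a neighborhood $I$ of $t_0$ on which $|w_s|$ and $\beta_s$ are bounded away from zero. Jensen's inequality and desymmetrization give
$$\mathbb EU_n(w)\ge(2n)^{-1}\mathcal R_{N_{ns}}\bigl(w_s(T)\mathbf f;P_s\bigr)-O(n^{-1/2}).$$
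By contraction, (7) and $\gamma(I)>0$, we get $\liminf_n\mathbb EU_n(w)>0$. Truncation of the integrable envelope and the bounded differences inequality show that $U_n(w)-\mathbb EU_n(w)\to_p0$.

Finally, (10), (11) and the law of large numbers give
$$\bigl|\,\|\mathbb D_n\|-U_n(w)\bigr|\le2k\,P\|\mathbf f\|\cdot\max_r\sup_t\bigl|\sqrt n\,e_r(t)-w_r(t)\bigr|+o_p(1).$$
Since $w$ lies in the support of the limit, the maximum is below any given positive number with probability bounded away from zero for large $n$. So (5) fails. ∎

### A.5 Remaining proofs

**Proof of Corollary 4.** By right-continuity it suffices to consider the admissible class of functions $f_t=1_{[T\le t]}/q(t)$ with rational $t$. By (3),
$$\varphi_{f_t}=\frac{1_{[T\le t]}-H(t)}{h(t)q(t)}.$$
Under $Q$, the variable $H(T)$ is uniform. With $u=H(t)$, (2) gives $h(t)q(t)\asymp u^\eta(1-u)^{\eta'}$, where
$$\eta=\frac{a-1+\delta}a,\qquad \eta'=\frac{k-b+\delta'}{k+1-b}.$$
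By the Chibisov–O'Reilly theorem (see Shorack and Wellner 1986), the uniform empirical process divided by $u^\eta(1-u)^{\eta'}$ converges to a tight limit if, and only if, $\eta,\eta'<1/2$. Now apply Theorems 3 and 2(i). ∎

**Proof of Theorem 5.** By (3),
$$\Lambda_{g_r}1_{[t<T\le t+\epsilon]}=g_r(t+\epsilon)1_{[t<T\le t+\epsilon]}+O(\epsilon)1_{[T\le t]}+\text{const}.$$
Under $P_r$ this has variance $\epsilon\beta_r(t)g_r(t)^2+o(\epsilon)$. If $\bar f\equiv0$, then $\Lambda_{g_r}f=g_r(T)f$ has mean zero under $P_r$. These two facts give the variance formulae.

Since $\sum_r\pi_r\beta_rg_r^{\rm L}=1$, the Cauchy–Schwarz inequality gives
$$J^{\rm L}\ge1\Big/\sum_r\pi_r\beta_r=J^{\rm M}.$$
Equality at $t$ forces $v_a^{\rm L}(t)=v_b^{\rm L}(t)$. For $a<b$ these rational functions differ at $0$, so they agree at only finitely many points. ∎

## References

Chen, Z. (2001). Non-parametric inferences based on general unbalanced ranked-set samples. *J. Nonparametr. Stat.* **13**, 291–310.

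de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

Dümbgen, L. and Zamanzade, E. (2013). Inference on a distribution function from ranked set samples. Talk, Swiss Statistics Meeting, Basel.

Dümbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. *Ann. Inst. Statist. Math.* **72**, 157–185. arXiv:1304.6950.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* **18**, 851–869.

Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.* **49**, 459–485.

Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *Ann. Statist.* **25**, 1036–1049.

Kvam, P. H. and Samaniego, F. J. (1994). Nonparametric maximum likelihood estimation based on ranked set samples. *J. Amer. Statist. Assoc.* **89**, 526–537.

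Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

MacEachern, S. N., Stasny, E. A. and Wolfe, D. A. (2004). Judgement post-stratification with imprecise rankings. *Biometrics* **60**, 207–215.

Mason, D. M. and Shorack, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Ann. Probab.* **20**, 1779–1804.

McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. *Austral. J. Agric. Res.* **3**, 385–390.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley.

Stokes, S. L. and Sager, T. W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. *J. Amer. Statist. Assoc.* **83**, 374–381.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Yang, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.* **76**, 658–662.
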